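# Global Convergence of Gradient Descent at Every Initialization Scale for Deep Convolutional ReLU Networks with Linear Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard convergence proofs for deep ReLU networks keep the weights near their initial values, and the width they require blows up as the initialization shrinks. We remove this dependence for convolutional networks. Fix the depth, the filter sizes and the numbers of channels, and consider $N$ random inputs whose number of pixels is at least a constant multiple of $N$. We prove that gradient descent with a small constant learning rate converges linearly to zero square loss from *every positive multiple* of LeCun's initialization, for all centered labels, unless the initial filters compute the zero function. All layers are trained, $O(N)$ parameters suffice, and the filters may move arbitrarily far relative to their initial size. We also treat sample sizes polynomially larger than the input dimension, using one dense layer of linear width. The proof shows that, under weight sharing, the decrease of the loss itself bounds the smallest singular value of the last hidden layer from below.

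## 1. Introduction

Can gradient descent (GD) be guaranteed to fit the data with a deep ReLU network whose weights must travel far from initialization? Consider an $L$-layer network with inputs $X\in\mathbb R^{N\times n_0}$, labels $y\in\mathbb R^N\setminus\{0\}$, and outputs

$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\ \ (l\in[L-1]),\qquad f=F_{L-1}a, \tag{1}$$

where $\sigma(x)=\max(0,x)$. Each $W_l$ is a linear function of a parameter vector $w_l$, which covers dense and convolutional layers. Write $w=(w_l)_{l=1}^{L-1}$, $\theta=(w,a)$ and $F=F_{L-1}\in\mathbb R^{N\times n}$. The residual is $r=y-f$ and the loss is $\Phi=\frac12\|r\|^2$.

Nguyen (2021) showed that a convergence proof can rest on the output layer alone, through

$$\|\nabla\Phi\|^2\ge 2\sigma_{\min}(F)^2\,\Phi,\qquad \sigma_{\min}(F)=\min_{\|v\|=1}\|F^Tv\|. \tag{2}$$

He obtained width $N$ for a suitably enlarged initialization, and essentially cubic width for deep networks under a variant of LeCun's initialization. His proof bounds $\sigma_{\min}(F)$ at initialization and shows that $F$ changes by less than this amount. Like the earlier proofs based on the Neural Tangent Kernel (Jacot et al., 2018), it concerns the lazy regime (Chizat et al., 2019).

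Such arguments break down when the initialization is multiplied by a small factor $\beta$. For $L\ge3$ there are spurious local minima arbitrarily close to the origin: make all entries of $w_2$ negative. For small $\beta$, every ball around the initialization that contains a global minimum also contains spurious ones. Small initializations can indeed fail, already with two layers (Boursier & Flammarion, 2025).

We combine (2) with a second inequality. Let $\hat y=y/\|y\|$. Since $\|r\|\ge\langle\hat y,r\rangle$,

$$\Delta:=\|y\|-\|r\|\ \le\ \langle\hat y,f\rangle\ \le\ \|F^T\hat y\|\,\|a\|. \tag{3}$$

Suppose that $\sigma_{\min}(F)$ is comparable to $\|F^T\hat y\|$ for all weights, although both may vanish. Once the network beats the zero predictor, (3) gives a lower bound on $\sigma_{\min}(F)$ that does not refer to the initial features. This bound decays only like the inverse of the distance travelled. Its integral therefore diverges, which forces the loss to vanish within a finite distance. Weight sharing supplies the required comparison, because the filters have so few parameters that concentration holds uniformly over all of them.

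Two further steps are needed. To make the width independent of $\beta$, we show that the normalized features do not degenerate while the weights escape from the origin. Also, the output layer no longer dominates the hidden layers, so Nguyen's one-step descent estimate is unavailable. We replace it with a descent inequality over blocks of steps, valid for every ReLU network. Neither step tracks activation patterns.

**Main Contributions.** First, we give deterministic conditions under which GD converges from every point of a ray of initializations (Theorem 2.4). Then we verify them for convolutional networks of any fixed depth and any fixed numbers of channels, even one per layer, when the number of pixels is linear in $N$ (Corollary 3.3). The resulting number of parameters is optimal up to a constant. To our knowledge, this is the first global convergence theorem for fully trained deep ReLU networks with the square loss whose width requirement is independent of the initialization scale. Finally, we allow $N$ to be any fixed power of the input dimension by adding one dense layer of linear width (Corollary 3.4). There the labels are independent of the inputs, and the filters may move by an arbitrarily large constant.

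## 2. Main Result

GD is the iteration $\theta_{k+1}=\theta_k-\eta\nabla\Phi(\theta_k)$, where $\nabla$ is computed by backpropagation with $\sigma'(0)=0$. We write $\|\cdot\|$ for Euclidean and operator norms.

We begin with three lemmas that hold for every network (1) and every data set. In the first two, the constants in $O(\cdot)$ may depend on the network, the data and the bounded region under consideration.

**Lemma 2.1.** *Fix $R,\varepsilon>0$. For every sufficiently large integer $M$, every $\eta\le M^{-2}$ and every $\|\theta_0\|\le R$, we have, with $h=M\eta$,*

$$\Phi(\theta_M)\le(1+\varepsilon h)\Phi(\theta_0)-\frac{\|\theta_M-\theta_0\|^2}{h}. \tag{4}$$

**Proof.** We work on the ball of radius $R+1$, where $f$ is Lipschitz and its backpropagated gradients are bounded. One step changes $\theta$ and $r$ by $O(\eta\|r\|)$. For small $h$, the first $M$ iterates therefore stay in this ball, and

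$$\|\theta_k-\theta_0\|+\|r_k-r_0\|=O(h\|r_0\|),\qquad k\le M. \tag{5}$$

*Step 1: a convex decomposition.* For a Lipschitz function $g$ equipped with a bounded vector field $\nabla g$, put

$$E_g(\theta,\theta')=g(\theta')-g(\theta)-\langle\nabla g(\theta),\theta'-\theta\rangle.$$

Call $g$ *controlled* if $|E_g|\le E_\chi$ for another such function $\chi$. Coordinates are controlled, and so are linear combinations of controlled functions. For products, equipped with the product rule,

$$E_{g\tilde g}=g(\theta)E_{\tilde g}+\tilde g(\theta)E_g+\big(g(\theta')-g(\theta)\big)\big(\tilde g(\theta')-\tilde g(\theta)\big).$$

The last term is bounded in absolute value by a multiple of $\|\theta'-\theta\|^2=E_{\|\cdot\|^2}$. Hence products of controlled functions are controlled. If $|E_g|\le E_\chi$, convexity of $\sigma$ gives $E_{\sigma(g)}\ge\sigma'(g(\theta))E_g\ge-E_\chi$. Thus $|E_{\sigma(g)}|\le E_{\sigma(g)+2\chi}$, and $\sigma(g)$ is controlled.

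It follows that every output $f_i$, with its backpropagated gradient, is controlled. Let $\chi$ be the sum of their controls. For any unit vector $v$ and $\psi=\langle v,f\rangle$, we have $E_{\chi+\psi}\ge0$ and $E_\chi\ge0$. So $g^+=\chi+\psi$ and $g^-=\chi$ are convex, with subgradients $\nabla g^\pm$ bounded uniformly in $v$.

*Step 2: compactness.* Suppose that (4) fails along a sequence $M\to\infty$. Then $h\to0$ and $r_0\ne0$. Take $v=-r_0/\|r_0\|$ and $\ell=h\|r_0\|$. Let $\omega_M:[0,1]\to\mathbb R^{\dim\theta}$ interpolate $\omega_M(k/M)=(\theta_k-\theta_0)/\ell$ linearly. By (5),

$$\dot\omega_M=-(u_M^+-u_M^-)+O(h),\qquad u^\pm_M(t)=\nabla g^\pm(\theta_{\lfloor Mt\rfloor}).$$

The functions $g_M^\pm(z)=\big(g^\pm(\theta_0+\ell z)-g^\pm(\theta_0)\big)/\ell$ are convex and uniformly Lipschitz on balls whose radii tend to infinity. Pass to a subsequence along which $g_M^\pm\to g_\infty^\pm$ locally uniformly, $\omega_M\to\omega$ uniformly, and $u_M^\pm\to u^\pm$ weakly in $L^2$.

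Then $\dot\omega=-(u^+-u^-)$. The subgradient inequalities, integrated over any time interval, pass to the limit. Hence $u^\pm(t)\in\partial g_\infty^\pm(\omega(t))$ for almost every $t$. For such $t$, the function $t'\mapsto g^\pm_\infty(\omega(t'))-\langle u^\pm(t),\omega(t')\rangle$ is minimized at $t'=t$. Consequently $\frac{d}{dt}g_\infty^\pm(\omega)=\langle u^\pm,\dot\omega\rangle$ almost everywhere, and

$$\frac{\psi(\theta_M)-\psi(\theta_0)}{\ell}\longrightarrow-\int_0^1\|\dot\omega\|^2dt\le-\|\omega(1)\|^2.$$

Finally, $\Phi(\theta_M)-\Phi(\theta_0)=\|r_0\|\big(\psi(\theta_M)-\psi(\theta_0)\big)+O(\ell^2)$. Dividing the negation of (4) by $h\|r_0\|^2$ shows that the same limit is at least $\varepsilon/2-\|\omega(1)\|^2$, a contradiction. $\square$

Fix $\theta_0$, place $\theta_k$ at time $k\eta$, and interpolate linearly. A *limit trajectory* is a uniform limit of these curves on some interval $[0,T]$, along a sequence $\eta\to0$.

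**Lemma 2.2.** *(a) Every limit trajectory is Lipschitz and satisfies, almost everywhere,*

$$\dot a=F^Tr,\qquad \langle\theta,\dot\theta\rangle=L\langle r,f\rangle,\qquad-\dot\Phi\ge\|\dot\theta\|^2,\qquad \dot\Delta\ge\sigma_{\min}(F)\|\dot\theta\|. \tag{6}$$

*(b) Suppose that all limit trajectories stay in a compact set $\mathcal K\ni\theta_0$ on which $\sigma_{\min}(F)\ge\alpha>0$. Fix $\delta>0$. For all small enough $\eta$, the GD iterates stay within distance $\delta$ of $\mathcal K$, converge, and satisfy $\Phi(\theta_k)\le2e^{-\alpha^2\eta k}\Phi(\theta_0)$.*

**Proof.** (a) The interpolated curves have bounded speed on bounded sets, so the limit is Lipschitz. The first identity follows from continuity of $F^Tr$.

Freezing the activation pattern turns $f$ into a homogeneous polynomial of degree $L$. Euler's identity then gives $\|\theta_{k+1}\|^2-\|\theta_k\|^2=2\eta L\langle r_k,f(\theta_k)\rangle+O(\eta^2)$, and the second identity follows.

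Next, sum (4) over the blocks between times $t<t'$ and apply Cauchy–Schwarz. Letting $\eta\to0$ and then $\varepsilon\to0$ gives

$$\Phi(\theta(t))-\Phi(\theta(t'))\ge\frac{\|\theta(t')-\theta(t)\|^2}{t'-t},$$

which implies the third relation. If $r\neq0$, then $\dot\Delta=-\dot\Phi/\|r\|\ge\|\dot\theta\|\|\dot a\|/\|r\|\ge\sigma_{\min}(F)\|\dot\theta\|$. Once $r=0$, the curve is constant.

(b) Decrease $\delta$ so that $\sigma_{\min}(F)\ge0.9\alpha$ on the $\delta$-neighborhood $\mathcal K'$ of $\mathcal K$. Fix $M$ from Lemma 2.1 for $\varepsilon=\alpha^2/4$ and a ball containing $\mathcal K'$. If $\theta_k\in\mathcal K'$, then (5) gives

$$a_{k+M}-a_k=hF(\theta_k)^Tr_k+O(h^2\|r_k\|).$$

For small $\eta$, this vector has norm at least $0.8\alpha h\|r_k\|$, so (4) yields $\Phi(\theta_{k+M})\le e^{-\alpha^2h}\Phi(\theta_k)$.

As long as the iterates remain in $\mathcal K'$, (5) now bounds the length of their path after time $T$ by $O(e^{-\alpha^2T/2})$, uniformly in small $\eta$. Choose $T$ so that this is below $\delta/2$. For small $\eta$, the iterates up to time $T$ stay within $\delta/2$ of $\mathcal K$. Otherwise, stopping at the first exit and applying Arzelà–Ascoli would produce a limit trajectory that leaves $\mathcal K$.

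Thus the iterates never leave $\mathcal K'$, and their path has finite length. Within a block the loss changes by a factor $1+O(h)$, which gives the stated bound. $\square$

The next lemma makes the argument based on (3) precise.

**Lemma 2.3.** *Suppose that a limit trajectory satisfies $\Delta(t_*)\ge\Delta_*>0$ and $\|a(t_*)\|\le\rho_*$. Let $\kappa\ge1$ and $R=2\rho_*(\|y\|/\Delta_*)^{2\kappa}$. Assume that on the ball of radius $R$ around $\theta(t_*)$,*

$$\sigma_{\min}(F)\ge\frac{\|F^T\hat y\|}{\kappa}-\frac{\Delta_*}{2\kappa R}. \tag{7}$$

*Then, after time $t_*$, the trajectory stays in this ball and $\sigma_{\min}(F)\ge\Delta_*/(2\kappa R)$.*

**Proof.** Let $\bar\rho(t)=\rho_*+\int_{t_*}^t\|\dot\theta\|$, so that $\|a\|\le\bar\rho$. While $\bar\rho\le R$, inequalities (3) and (7) and the monotonicity of $\Delta$ give $\sigma_{\min}(F)\ge\Delta/(2\kappa\bar\rho)$. By (6), $\frac d{dt}\log\bar\rho\le2\kappa\frac d{dt}\log\Delta$. Since $\Delta\le\|y\|$, we get $\bar\rho\le R/2$. Hence $\bar\rho$ never reaches $R$. $\square$

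ReLU features have a large mean, so we separate it from their fluctuations. Suppose that

$$F(w)=\mathbf 1\mu(w)^T+\Xi(w),$$

where $\mu(w)$ lies in the range of a fixed orthogonal projection $\Pi$ on $\mathbb R^n$. Let $s(w)\ge0$, and let $\mu$, $\Xi$ and $s$ be positively homogeneous of degree $L-1$. We now state the main theorem.

**Theorem 2.4.** *For $L\ge2$ and $\nu,\gamma\in(0,1]$, there are $\varepsilon,c,C>0$, depending only on $L,\nu,\gamma$, with the following property. Assume that $s$ is $1$-Lipschitz on the unit ball, and that for all $\|w\|\le1$ and all unit vectors $v\in\mathbb R^N$,*

$$\big|\|\Xi(w)^Tv\|-s(w)\big|\le\varepsilon,\qquad\|\Xi(w)\Pi\|\le\varepsilon, \tag{8}$$

$$\gamma s(w)^4\le\|\mu(w)\|\le1. \tag{9}$$

*Let $\bar\theta=(\bar w,\bar a)$ be a unit vector with*

$$s(\bar w)\ge\nu,\qquad\|f(\bar\theta)\|\le\varepsilon,\qquad\|\Pi\bar a\|\le\varepsilon. \tag{10}$$

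*Then for every $\beta>0$, every nonzero $y$ with $\mathbf 1^Ty=0$, and all small enough $\eta$, GD from $\theta_0=\beta\bar\theta$ converges to a global minimum $\theta_\infty$, with*

$$\Phi(\theta_k)\le2\exp\big(-c\beta^{2L-2}\eta k\big)\Phi(\theta_0),\qquad\|\theta_\infty\|\le C\max\big(\beta,\|y\|^{1/L}\big).$$

**Proof.** The substitution $(\theta,y,\eta)\mapsto(b\theta,b^Ly,b^{2-2L}\eta)$ maps GD to GD, so we may assume $\|y\|=1$. By Lemma 2.2(b), it suffices to show that every limit trajectory satisfies

$$\|\theta\|\le C\max(\beta,1),\qquad\sigma_{\min}(F)\ge c\beta^{L-1}. \tag{11}$$

Write $\rho=\|\theta\|$. We have $F(I-\Pi)=\Xi(I-\Pi)$ and $F^Ty=\Xi^Ty$. Thus (8) and homogeneity give

$$\begin{aligned}&\sigma_{\min}(F)\ge s-2\varepsilon\rho^{L-1},\qquad \|\Xi\Pi\|\le\varepsilon\rho^{L-1},\\ &\|F^Ty\|\le\|\Xi\|\le s+\varepsilon\rho^{L-1}\le2\rho^{L-1}.\end{aligned} \tag{12}$$

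Define the gain over the zero predictor,

$$G=\tfrac12-\Phi=\langle y,f\rangle-\tfrac12\|f\|^2.$$

It is nondecreasing, and $\Delta/2\le G\le\Delta$ whenever $\Delta\ge0$.

We will first choose a small constant $g\le1/4$, and then $\varepsilon\le g$. The constants in $\lesssim$ and $\asymp$ depend only on $L,\nu,\gamma$, and not on $g$ or $\varepsilon$. We prove (11) in three phases. If the trajectory ends during a phase, the later ones are not needed.

*Phase 1: beating the zero predictor.* Let $t_1$ be the first time at which the length of the trajectory is $2^{-L}\nu\beta$. Until then, $\rho\in[\beta/2,2\beta]$. On the ball of radius $2\beta$, the function $s$ is $(2\beta)^{L-2}$-Lipschitz. Hence on $[0,t_1]$ we have $s\ge\frac34\nu\beta^{L-1}$ and, for small $\varepsilon$, $\sigma_{\min}(F)\ge\frac12\nu\beta^{L-1}$. This proves (11) up to $t_1$.

Since $\Delta(0)\ge-\varepsilon\beta^L$, (6) gives $\Delta(t_1)\ge2^{-L-2}\nu^2\beta^L$. With $\lambda=2^{-2L-4}\nu^2$, we obtain

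$$G(t_1)\ge2\lambda\rho(t_1)^L\gtrsim\beta^L. \tag{13}$$

*Phase 2: escaping from the origin.* If $G(t_1)\ge g$, set $t_2=t_1$ and skip this phase. Otherwise let $t_2$ be the first time after $t_1$ at which $G=g$ or $G=\lambda\rho^L$. We will rule out the second alternative.

On $[t_1,t_2]$ we have $\lambda\rho^L\le G\le\|F^Ty\|\rho$. By (9) and (12), for small $\varepsilon$,

$$G\asymp\rho^L,\qquad\sigma_{\min}(F)\gtrsim\rho^{L-1},\qquad\|\mu\|\asymp\rho^{L-1}. \tag{14}$$

Together with (13), this proves (11) on $[t_1,t_2]$. Moreover, $\|r\|^2=1-2G\ge1/2$, so

$$\dot G\ge\|F^Tr\|^2\gtrsim\rho^{2L-2}\asymp G^2/\rho^2. \tag{15}$$

Put $e=\mathbf 1/\sqrt N$ and $z=\sqrt N\langle\mu,\Pi a\rangle$. Then

$$f=ze+\Xi a,\qquad\langle e,r\rangle=-z-\langle e,\Xi a\rangle,\qquad\|\Xi a\|\le2\rho^L. \tag{16}$$

We first bound $z$. On all of $[0,t_2]$ we have $\rho^L\lesssim g$ and $\|r\|\asymp1$. Therefore

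$$\frac12\frac d{dt}\|\Pi a\|^2=z\langle e,r\rangle+\langle r,\Xi\Pi a\rangle\le-z^2+2|z|\rho^L+\varepsilon\|r\|\rho^L\le\rho^{2L}+\varepsilon\|r\|\rho^L\lesssim g\rho^L.$$

The speed in Phase 1 is at least $\sigma_{\min}(F)\|r\|\gtrsim\beta^{L-1}$. So $t_1\lesssim\beta^{2-L}$, and (10) gives $\|\Pi a(t_1)\|^2\lesssim g\beta^2$. On $[t_1,t_2]$, (14) and (15) give $\rho^L\lesssim G^{2/L-1}\dot G$. Integrating, we find $\|\Pi a\|^2\lesssim gG^{2/L}\asymp g\rho^2$. Hence

$$z^2\lesssim gNG^2\qquad\text{on }[t_1,t_2]. \tag{17}$$

We now track the normalized gain $G/\rho^L$. Let $D=\langle r,f\rangle=G-\frac12\|f\|^2$. By (6),

$$\frac d{dt}\log\frac G{\rho^L}\ge\frac{\|\dot\theta\|^2}G-\frac{L^2D}{\rho^2}. \tag{18}$$

Call a time *slow* if $\|\dot\theta\|<LG/\rho$. At all other times the right side of (18) is nonnegative, because $D\le G$. At slow times we use $\|\dot\theta\|\ge L|D|/\rho$, which follows from (6), and $D^2/G\ge2D-G$. These give

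$$\frac d{dt}\log\frac G{\rho^L}\ge\frac{L^2(D-G)}{\rho^2}=-\frac{L^2\|f\|^2}{2\rho^2}. \tag{19}$$

At slow times we also have

$$\big\|\sqrt N\langle e,r\rangle\mu+\Xi^Tr\big\|=\|\dot a\|\lesssim\rho^{L-1}.$$

By (12) and (14), this forces $|\langle e,r\rangle|\lesssim N^{-1/2}$. Combining this with (16) and (17),

$$\|f\|^2\lesssim G^2+\min(gNG^2,\,1/N).$$

By (15) and (19), the total decrease of $\log(G/\rho^L)$ on $[t_1,t_2]$ is at most a constant times

$$\int_0^g\Big[1+\min\Big(gN,\frac1{NG^2}\Big)\Big]dG\le g+2\sqrt g.$$

This bound depends on neither $N$ nor $\beta$. Fix $g$ so small that the decrease is less than $\log2$. By (13), $G>\lambda\rho^L$ throughout the phase, so it can only end with $G=g$.

*Phase 3: fitting the labels.* In either case, $\Delta(t_2)\ge G(t_2)\ge g$ and $\rho(t_2)\le\lambda^{-1/L}$. Apply Lemma 2.3 with $t_*=t_2$, $\kappa=1$, $\Delta_*=g$ and $\rho_*=\lambda^{-1/L}$. The radius $R=2\rho_*g^{-2}$ depends only on $L,\nu,\gamma$. On the corresponding ball, (12) gives

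$$\sigma_{\min}(F)\ge\|F^Ty\|-3\varepsilon(2R)^{L-1},$$

so (7) holds for small $\varepsilon$. Thus $\rho\le2R$ and $\sigma_{\min}(F)\ge g/(2R)$ after $t_2$. Since (13) and $G\le1/2$ imply $\beta\lesssim1$, this proves (11). $\square$

The threshold on $\eta$ comes from compactness. It depends on the data and on $\theta_0$, and we have no explicit bound for it. The theorem therefore controls the width and the rate per unit of time $\eta k$, but gives no polynomial bound on the number of iterations.

## 3. Applications to Convolutional Networks

### 3.1. Setting and Basic Estimates

An input is an image with $P$ pixels and $m_0$ channels, on a discrete circle or a square torus. The $l$-th convolutional layer has $m_l$ channels, stride one and circular padding, so its width is $m_lP$. The *architecture*, meaning the depth, the filter supports and the numbers $m_l$, is fixed while $N$ and $P$ grow.

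In this section, $w\in\mathbb R^p$ collects the filters, so $p$ does not depend on $P$. Let $\phi_w(x)$ be the output of the last convolutional layer. Its value at one pixel is a function $\psi_w(u)$ of a patch $u$ of $x$, whose dimension $k_0$ is fixed.

**Assumption 3.1.** *The rows $x_i$ of $X$ are i.i.d., and for some constant $c_0>0$ their law satisfies the following.*

1. *For every $1$-Lipschitz $g$ and $t>0$, $\ \mathbb P(|g(x)-\mathbb Eg(x)|>t)\le2e^{-c_0t^2}$.*
2. *It is invariant under translations of the pixels.*
3. *A patch has a density $\pi$ with $c_0\mathbf 1\{\|u\|\le c_0\}\le\pi(u)\le c_0^{-1}e^{-c_0\|u\|}$.*

The first condition is the concentration assumption of Nguyen (2021). Examples include i.i.d. uniform entries in $[-1,1]$, and centered stationary Gaussian fields whose covariance eigenvalues lie between two positive constants. Below, $c$ and $C$ denote positive constants independent of $N$, $P$ and $n$.

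Define

$$\mu(w)=\mathbb E\phi_w(x),\qquad S(w)^2=\mathbb E\|\phi_w(x)-\mu(w)\|^2,\qquad I(w)=\int_{\|u\|=1}\|\psi_w(u)\|^2du.$$

**Lemma 3.2.** *Under Assumption 3.1:*

*(a) For $\|w\|,\|w'\|\le1$, the map $\phi_w$ is $C$-Lipschitz, and $\|\phi_w(x)-\phi_{w'}(x)\|\le C\|x\|\|w-w'\|$. The functions $\mu$ and $S$ are $C\sqrt P$-Lipschitz on the unit ball.*

*(b) For all $w$, $\ cPI(w)\le S(w)^2\le\mathbb E\|\phi_w(x)\|^2\le CPI(w)$. In particular, $\|\mu(w)\|\le CS(w)$.*

*(c) For $\|w\|\le1$, $\ \|\mu(w)\|\ge cP^{-3/2}S(w)^4$.*

*(d) If $H(x_1,\dots,x_N)$ is $b_i$-Lipschitz in $x_i$, then $\mathbb P(|H-\mathbb EH|>t)\le2e^{-ct^2/\|b\|^2}$. If also $H\ge0$, then $|\mathbb EH-(\mathbb EH^2)^{1/2}|\le C\|b\|$.*

**Proof.** (a) A convolution with fixed support satisfies $\|W_l\|\le C\|w_l\|$. Since $\sigma$ is $1$-Lipschitz, this gives the first claim, and changing one layer at a time gives the second. The last follows because $\mathbb E\|x\|^2\le CP$.

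(b) By translation invariance, both second moments are $P$ times their values at one pixel. Use polar coordinates and $\psi_w(tu)=t\psi_w(u)$. The upper bound on $\pi$ gives the last inequality. The lower bound on $\pi$ gives the first, since for every vector $b$,

$$\int_0^{c_0}\|t\psi_w(u)-b\|^2\,t^{k_0-1}dt\ge c\|\psi_w(u)\|^2.$$

(c) Each coordinate $\phi_j$ is nonnegative and $C$-Lipschitz. Hence

$$\operatorname{Var}\phi_j\le\big(\mathbb E|\phi_j-\mu_j|\big)^{1/2}\big(\mathbb E|\phi_j-\mu_j|^3\big)^{1/2}\le C\sqrt{\mu_j}.$$

Summing over $j$ and applying Hölder's inequality gives $S^2\le CP^{3/4}\|\mu\|^{1/2}$.

(d) Conditionally on $x_1,\dots,x_{i-1}$, the $i$-th increment of the Doob martingale of $H$ is a centered $b_i$-Lipschitz function of $x_i$. Its moment generating function at $\tau$ is at most $e^{Cb_i^2\tau^2}$. Multiplying these bounds gives the tail estimate. The last claim follows from $\operatorname{Var}H\le C\|b\|^2$. $\square$

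Call $w$ *alive* if $\psi_w$ is not identically zero, or equivalently if $I(w)>0$. At all other filters the gradient vanishes, so being alive is necessary for training.

Under LeCun's initialization, the weights are independent centered Gaussians whose variance is the inverse fan-in. The filters $w^0$ are then alive with probability at least $\prod_{l\ge2}(1-2^{-m_l})$, where the product runs over the convolutional layers. Indeed, the first layer is almost surely nonzero on some input. Given a nonzero window in layer $l-1$, each channel of layer $l$ is positive on it independently with probability $1/2$.

The law of $w^0$ and the function $I$ do not depend on $P$. By Lemma 3.2(b), for every $\delta>0$ there is therefore a constant $\nu_0>0$ such that, conditionally on $w^0$ being alive,

$$S(w^0)\ge\nu_0\sqrt P\quad\text{and}\quad\|w^0\|\le1/\nu_0 \tag{20}$$

with probability at least $1-\delta/2$.

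### 3.2. Rescaled LeCun's Initialization: Linear Width Suffices at Every Scale

**Corollary 3.3.** *Let all $L-1$ hidden layers be convolutional, let Assumption 3.1 hold, and fix $\delta\in(0,1)$. Draw $\theta^0=(w^0,a^0)$ from LeCun's initialization, conditioned on $w^0$ being alive. There are $K,c>0$, depending only on the architecture, $c_0$ and $\delta$, such that if*

$$P\ge KN,$$

*then the following holds with probability at least $1-\delta$. For every $\beta>0$, every nonzero $y$ with $\mathbf 1^Ty=0$, and all small enough $\eta$, GD from $\theta_0=\beta\theta^0$ converges to a global minimum, and*

$$\Phi(\theta_k)\le2\exp\big(-cP\beta^{2L-2}\eta k\big)\Phi(\theta_0).$$

**Proof.** Fix $w^0$ satisfying (20). Let $\Xi=F-\mathbf 1\mu^T$, and let $\Pi$ project onto the vectors that are constant within each channel. The range of $\Pi$ contains every $\mu(w)$, by translation invariance. Let $u_1,\dots,u_{m_{L-1}}$ be an orthonormal basis of this range.

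Put $B=C_1\sqrt P$ for a large constant $C_1$. Dividing $X$ and $y$ by $B$ and multiplying $\eta$ by $B^2$ leaves the iterates unchanged. We may thus apply Theorem 2.4 to $\Xi/B$, $\mu/B$ and $s=S/B$. By Lemma 3.2(a) and (c), $s$ is $1$-Lipschitz and (9) holds with a constant $\gamma$.

To verify (8), fix a small $\epsilon>0$. Take an $(\epsilon/\sqrt N)$-net of the unit ball of $\mathbb R^p$ and a $1/4$-net of the unit sphere of $\mathbb R^N$. Together they contain at most $(3\sqrt N/\epsilon)^p\,9^N$ pairs $(w,v)$.

For each pair, both $\|\Xi^Tv\|$ and $\langle v,\Xi u_j\rangle$ are $C|v_i|$-Lipschitz in $x_i$. The first has second moment $S(w)^2$, and the second has mean zero. By Lemma 3.2(d), for large $P$,

$$\big|\|\Xi^Tv\|-S\big|\le\epsilon^2\sqrt P,\qquad\max_j|\langle v,\Xi u_j\rangle|\le\epsilon\sqrt P,$$

except with probability $Ce^{-c\epsilon^4P}$. For large $K$, a union bound covers all pairs.

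The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Since $S\le C\sqrt P$, every net point $w$ satisfies $\|\Xi\Xi^T-S^2I_N\|\le C\epsilon^2P$. Hence, for all unit $v$,

$$\big|\|\Xi^Tv\|-S\big|\le C\epsilon\sqrt P,\qquad\|\Xi\Pi\|\le C\epsilon\sqrt P.$$

With probability at least $1-2Ne^{-cP}$, all $\|x_i\|\le C\sqrt P$. Then $\Xi$ is $C\sqrt{NP}$-Lipschitz in $w$, so these bounds extend to the whole unit ball. Taking $\epsilon$ small proves (8).

Finally, $\|a^0\|\in[1/2,2]$ with probability at least $1-2e^{-cP}$. Then $\|\theta^0\|$ lies between two positive constants, and $\bar\theta=\theta^0/\|\theta^0\|$ satisfies $s(\bar w)\ge\nu$ for a constant $\nu$. Moreover,

$$\mathbb E\|\Pi a^0\|^2=\frac1P,\qquad\frac{\mathbb E\|f(\theta^0)\|^2}{B^2}=\frac{\mathbb E\|F(w^0)\|_F^2}{nB^2}\le\frac{CN}{P}.$$

Markov's inequality gives (10). For large $K$, all these failure probabilities sum to at most $\delta/2$. $\square$

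The labels may depend arbitrarily on the inputs. Uncentered labels can be handled by a fixed output bias equal to their mean.

The width is optimal up to a constant. The network has $p+m_{L-1}P$ parameters, and $\theta\mapsto f(\theta)$ is locally Lipschitz. Its image can contain all centered label vectors only if $p+m_{L-1}P\ge N-1$.

The corollary also reaches arbitrarily far beyond the lazy regime. Let $b=(\|y\|/\sqrt P)^{1/L}$ and $\beta\le b$. Theorem 2.4 gives $\|\theta_\infty\|\le Cb$, while (3) and (8) give $\|y\|\le C\sqrt P\|w_\infty\|^{L-1}\|a_\infty\|$. Thus $\|w_\infty\|\ge cb$, although the initial filters have norm $O(\beta)$. For a fixed network and fixed data, the filters grow by an unbounded factor as $\beta\to0$.

### 3.3. More Samples than Pixels: One Dense Layer of Linear Width Suffices

Corollary 3.3 requires the input dimension to exceed $N$. We now let the first $L-2\ge1$ layers be convolutional, and let layer $L-1$ be dense, with $n$ neurons and weight matrix $V$. All of $\theta=(w,V,a)$ is trained.

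The filters $w^0$ are drawn as in Corollary 3.3. The entries of $V^0$ are independent $\mathcal N(0,1)$, and those of $a^0$ are independent $\mathcal N(0,1/n)$. The natural scale of $\sigma_{\min}(F)$ is then $\sqrt{nP}$. The parameter $\Gamma$ below measures the size of the labels in this unit. Increasing it is equivalent to shrinking a fixed output multiplier.

**Corollary 3.4.** *Let Assumption 3.1 hold, and fix $q\ge1$, $\Gamma\ge1$ and $\delta\in(0,1)$. There are $K,c>0$, depending only on these numbers, the architecture and $c_0$, with the following property. Suppose that*

$$K\le P\le N\le P^q,\qquad n\ge KN.$$

*Fix a nonzero $y$ with $\mathbf 1^Ty=0$ and $\|y\|\le\Gamma\sqrt{nP}$. With probability at least $1-\delta$, GD from $\theta_0=(w^0,V^0,a^0)$ converges to a global minimum for all small enough $\eta$, and $\Phi(\theta_k)\le2e^{-cnP\eta k}\Phi(\theta_0)$.*

Here the features need not be nearly isotropic, but Lemma 2.3 only requires a comparison in the direction of the labels. Let $Z(w)$ have rows $z_i=\phi_w(x_i)$, and put $H(w)=\sigma(Z(w)V^0)$ and $B=\sqrt{nP}$.

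**Lemma 3.5.** *There are $c_1,C_1>0$, depending only on the architecture, $c_0$ and $q$, such that the following holds for every $\epsilon>0$. With probability tending to one as $K\to\infty$, all $\|w\|\le1$ satisfy*

$$\sigma_{\min}(H(w))\ge c_1\sqrt n\,S(w)-\epsilon B,\qquad\|H(w)^T\hat y\|\le C_1\sqrt n\,S(w)+\epsilon B. \tag{21}$$

**Proof.** It suffices to obtain errors $C\epsilon B$. With probability tending to one, $\|V^0\|\le C\sqrt n$ and all $\|x_i\|\le C\sqrt P$. Then $H$ is $C\sqrt NB$-Lipschitz in $w$. So it is enough to treat an $(\epsilon/\sqrt N)$-net of the unit ball, whose size is polynomial in $P$. Fix a net point $w$.

*Upper bound.* Condition on $V^0$ with $\|V^0\|\le C\sqrt n$. Since $\hat y$ is a fixed centered unit vector,

$$\mathbb E\|H^T\hat y\|^2=\operatorname{tr}\operatorname{Cov}\big(\sigma((V^0)^Tz_1)\big)\le\|V^0\|^2S^2.$$

Also, $\|H^T\hat y\|$ is $C\sqrt n|\hat y_i|$-Lipschitz in $x_i$. Lemma 3.2(d) gives the upper bound, except with probability $2e^{-c\epsilon^2P}$.

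*Lower bound.* We may assume $S\ge\epsilon\sqrt P$, since otherwise the bound is trivial. Then $\mu\neq0$. Put $\hat\mu=\mu/\|\mu\|$ and $\xi_i=z_i-\mu$. By Lipschitz concentration, except with probability $CN^2e^{-c\sqrt P}$, all $i\ne i'$ satisfy

$$\big|\|\xi_i\|-S\big|\le P^{1/4},\qquad|\langle\xi_i,\hat\mu\rangle|\le P^{1/4},\qquad|\langle\xi_i,\xi_{i'}\rangle|\le P^{1/4}\|\xi_{i'}\|.$$

Fix such inputs. Write $z_i=b_i\hat\mu+s_i\zeta_i$, where $s_i\ge0$ and $\zeta_i$ is a unit vector orthogonal to $\hat\mu$. For large $P$, using Lemma 3.2(b),

$$S/2\le s_i\le2S,\qquad|b_i|\le CS,\qquad|\langle\zeta_i,\zeta_{i'}\rangle|\le P^{-1/5}.$$

Fix an even integer $d\ge5(q+1)$. By Gershgorin's theorem, for every $j\ge d$ the matrix $(\langle\zeta_i,\zeta_{i'}\rangle^j)_{i,i'}$ has its eigenvalues in $[1/2,3/2]$.

A column of $V^0$ has the form $t\hat\mu+g$, where $t\sim\mathcal N(0,1)$ and $g$ is an independent standard Gaussian vector in $\hat\mu^\perp$. The inner product of a unit vector $v$ with the corresponding column of $H$ is

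$$Q=\sum_iv_is_i\,\sigma(\tau_i+\langle\zeta_i,g\rangle),\qquad\tau_i=tb_i/s_i.$$

Let $\alpha_j(\tau)$ be the $j$-th coefficient of $\sigma(\tau+\cdot)$ in the orthonormal Hermite basis. Then $\sum_j\alpha_j(\tau)^2\le1+\tau^2$. The function $\alpha_d$ is continuous, and $\alpha_d(0)=\mathrm{He}_{d-2}(0)/\sqrt{2\pi\,d!}\ne0$. Conditionally on $t$, the Hermite component $Q_j$ of degree $j$ satisfies

$$\|Q_j\|_{L^2}^2=\sum_{i,i'}v_iv_{i'}s_is_{i'}\,\alpha_j(\tau_i)\alpha_j(\tau_{i'})\,\langle\zeta_i,\zeta_{i'}\rangle^j.$$

If $|t|$ is below a small constant, we obtain $\|Q_d\|_{L^2}^2\ge cS^2$ and $\sum_{j>d}\|Q_j\|_{L^2}^2\le CS^2$. Thus $\tilde Q=\sum_{j\le d}Q_j$ satisfies $\|\tilde Q\|_{L^2}\ge cS$ and $\|Q\|_{L^2}\le C\|\tilde Q\|_{L^2}$.

Gaussian hypercontractivity states that a polynomial of degree at most $d$ satisfies $\|\tilde Q\|_{L^4}\le3^{d/2}\|\tilde Q\|_{L^2}$ (Janson, 1997, Theorem 5.10). For the event $\mathcal E=\{|Q|\ge\|\tilde Q\|_{L^2}/2\}$, Hölder's inequality gives

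$$\|\tilde Q\|_{L^2}^2=\mathbb E[Q\tilde Q]\le\tfrac12\|\tilde Q\|_{L^2}^2+\|Q\|_{L^2}\|\tilde Q\|_{L^4}\,\mathbb P(\mathcal E)^{1/4}.$$

So $\mathbb P(\mathcal E)\ge c$. Averaging over $t$, we get $\mathbb P(|Q|\ge c_2S)\ge c_2$ for every unit $v$, where $c_2$ does not depend on $\epsilon$.

The sets $\{u\in\mathbb R^N:|\langle v,u\rangle|\ge c_2S\}$ are unions of two half-spaces, so they have VC dimension at most $CN$. Over $n$ independent columns, the expected maximal deviation of their empirical frequencies is at most $C\sqrt{N/n}$ (Vershynin, 2018, Theorem 8.3.23). Take $K$ large and apply the bounded differences inequality. Except with probability $e^{-cn}$, every unit $v$ has at least $c_2n/2$ columns with $|Q|\ge c_2S$. Hence $\sigma_{\min}(H)\ge c_1\sqrt nS$.

A union bound over the net completes the proof. $\square$

**Proof of Corollary 3.4.** Fix $w^0$ satisfying (20). Let $R_0,\epsilon>0$ be constants to be chosen. The following estimates hold with probability at least $1-\delta/2$ when $K$ is large in terms of them.

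On the ball $\|\theta-\theta_0\|\le R_0$,

$$\|F(\theta)-H(w)\|\le\|Z(w)\|_F\|V-V^0\|\le C(R_0)\sqrt{NP}\le\epsilon B/2.$$

By homogeneity in $w$, and Lemma 3.5 with a smaller tolerance, (21) holds throughout this ball with $F(\theta)$ in place of $H(w)$. In particular,

$$\sigma_{\min}(F)\ge\|F^T\hat y\|/\kappa-2\epsilon B,\qquad\kappa=\max(1,C_1/c_1). \tag{22}$$

We also have $\|a^0\|\le2$. Since $\mathbb E\|f(\theta_0)\|^2\le CNP$, Markov's inequality gives $\|f(\theta_0)\|\le\epsilon B$.

By (20), (21) and Lemma 3.2(a), for small $\epsilon$ we have $\sigma_{\min}(F)\ge c_3B$ within distance $\ell_0$ of $\theta_0$. Here $c_3,\ell_0\in(0,1]$ do not depend on $R_0$ or $\epsilon$. If a limit trajectory reaches length $\ell_0$ at a time $t_*$, then (6) gives

$$\Delta(t_*)\ge c_3\ell_0B-\epsilon B\ge\Delta_*:=c_3\ell_0B/2,\qquad\|a(t_*)\|\le3.$$

The radius in Lemma 2.3 is then at most $R_1=6\big(2\Gamma/(c_3\ell_0)\big)^{2\kappa}$. Choose $R_0=R_1+2$, and then $\epsilon$ so small that (22) implies (7). Every limit trajectory stays within distance $R_1+1$ of $\theta_0$ and satisfies $\sigma_{\min}(F)\ge cB$. Lemma 2.2(b) finishes the proof. $\square$

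The filters again move far. By Euler's identity in each layer, $\|a\|^2-\|w_1\|^2$ changes by at most $\eta^2\|\nabla\Phi\|^2$ per step, hence by $O(\eta)$ in total (compare Du, Hu & Lee, 2018). If $\|y\|=\Gamma B$, then (3) and (21) give $\Gamma\le C(1+\|w_\infty\|)^{L-1}$, with $C$ independent of $\Gamma$.

Unlike Corollary 3.3, this result needs labels fixed independently of the inputs, and its width constant depends on $\Gamma$. We do not know whether either restriction can be removed.

## 4. Further Related Work

Lazy convergence proofs for deep networks include Allen-Zhu et al. (2019), Du et al. (2019) and Zou & Gu (2019). The first two treat convolutional architectures, with a number of channels polynomial in $N$. Nguyen & Hein (2018) proposed to measure the width of a convolutional layer by its number of neurons, and studied the loss landscape when this number exceeds $N$. Corollary 3.3 is a convergence theorem under that notion of width. For smooth activations and specially chosen initializations, convergence with few parameters was shown by Nguyen & Mondelli (2020), Bombari et al. (2022) and Chatterjee (2022).

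Outside the lazy regime, the closest result we know is that of Dana et al. (2025). They prove convergence of gradient flow at every initialization scale for two-layer dense ReLU networks with $O(\log N)$ neurons, input dimension $\Omega(N^2)$, and output weights that initially dominate the hidden ones. Corollary 3.3 allows any fixed depth, linear input dimension, LeCun's distribution and discrete GD. It relies on weight sharing, so it does not settle their question about linear input dimension for dense networks. Boursier et al. (2022) treat two layers and orthogonal inputs. Chen et al. (2022) prove convergence with feature learning when a single hidden layer is trained. Wang (2026) treats general analytic architectures and proves convergence to a neighborhood of a stationary point. Other non-lazy analyses of convolutional networks concern one hidden layer (Brutzkus & Globerson, 2017; Xiang & Chakraborty, 2026) or linear activations (Diederen et al., 2026).

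Several of our tools have precedents. The use of a small loss to exclude degenerate weights resembles the deficiency margin of Arora et al. (2019) for linear networks. Comparing the residual with the path length follows Oymak & Soltanolkotabi (2019). Inequality (18) is a square-loss analogue of the margin monotonicity of Lyu & Li (2020). It is also related to the early-phase analysis of Kumar & Haupt (2025), which assumes locally Lipschitz gradients. Lemma 2.1 combines control functions (Veselý & Zajíček, 1989) with the chain rule along curves, as used by Davis et al. (2020) and Bolte & Pauwels (2021). Rescaling by the residual makes its error multiplicative, which gives exact convergence at a constant learning rate. Lemma 3.5 combines the Hermite argument of Nguyen et al. (2021) with the small-ball method of Koltchinskii & Mendelson (2015).

## References

- Allen-Zhu, Z., Li, Y., Song, Z. A convergence theory for deep learning via over-parameterization. ICML, 2019.
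- Arora, S., Cohen, N., Golowich, N., Hu, W. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
- Bolte, J., Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program., 2021.
- Bombari, S., Amani, M. H., Mondelli, M. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- Boursier, E., Flammarion, N. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.
- Boursier, E., Pillaud-Vivien, L., Flammarion, N. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
- Brutzkus, A., Globerson, A. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML, 2017.
- Chatterjee, S. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
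- Chen, Z., Vanden-Eijnden, E., Bruna, J. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.
- Chizat, L., Oyallon, E., Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Dana, L., Pillaud-Vivien, L., Bach, F. Convergence of shallow ReLU networks on weakly interacting data. NeurIPS, 2025.
- Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J. D. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
- Diederen, J.-M., Rauhut, H., Terstiege, U. Convergence of gradient flow for learning convolutional neural networks. arXiv:2601.08547, 2026.
- Du, S. S., Hu, W., Lee, J. D. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- Du, S. S., Lee, J. D., Li, H., Wang, L., Zhai, X. Gradient descent finds global minima of deep neural networks. ICML, 2019.
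- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Koltchinskii, V., Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
- Kumar, A., Haupt, J. Early directional convergence in deep homogeneous neural networks for small initializations. TMLR, 2025.
- Lyu, K., Li, J. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Nguyen, Q. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
- Nguyen, Q., Hein, M. Optimization landscape and expressivity of deep CNNs. ICML, 2018.
- Nguyen, Q., Mondelli, M. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- Nguyen, Q., Mondelli, M., Montúfar, G. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
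- Oymak, S., Soltanolkotabi, M. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Veselý, L., Zajíček, L. Delta-convex mappings between Banach spaces and applications. Dissertationes Math., 1989.
- Wang, Y. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.
- Xiang, W., Chakraborty, S. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.
- Zou, D., Gu, Q. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.
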